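# Beyond Nash equilibria: How baselines select the outcome of independent policy optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the players of a cooperative or potential game each run EXP3, or equivalently stochastic natural policy gradient, existing theory promises at best a Nash equilibrium. That equilibrium can be arbitrarily poor, and reaching it can take exponential time even with exact gradients. We show that the choice of baseline, which leaves the expected update unchanged, removes each of these obstacles. With a large positive baseline, the joint policy approximately follows a Gibbs law on the potential. Independent learners who see only their own noisy rewards then play a global maximizer in all but a vanishing fraction of rounds, in every finite potential game. A short warm-up with this baseline suffices, so each player keeps $\tilde O(\sqrt T)$ regret against arbitrary opponents. A smaller positive baseline reaches approximate equilibria in polynomial time. Variance alone does not explain the selection: a negative baseline with the same variance can exclude the optimum forever.

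## 1 Introduction

In a finite game with bandit feedback, each of $n$ players picks at round $t$ an action $A_{i,t}$ among $K_i\ge2$. Player $i$ then receives a reward $r_{i,t}\in[0,1]$ whose mean, given the past and the profile $A_t$, is $u_i(A_t)$. Players see only their own actions and rewards. The game is a *potential game* (Monderer and Shapley, 1996) if some function $\Phi$ satisfies
$$u_i(a)-u_i(a_i',a_{-i})=\Phi(a)-\Phi(a_i',a_{-i})$$
for all unilateral deviations. The main example is a team, where $\Phi$ is the common expected reward. We would like the players to solve
$$\max_{\pi\in X}\Phi(\pi),\qquad \Phi(\pi)=\sum_a\Phi(a)\prod_i\pi_i(a_i),\tag{1}$$
where $X$ is the product of their probability simplices.

We study the simplest approach, in which every player runs its own copy of EXP3 (Auer et al., 2002). For softmax policies this is independent natural policy gradient (NPG). Several versions of these dynamics converge to Nash equilibria (Kleinberg et al., 2009; Héliou et al., 2017; Fox et al., 2022).

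Two obstacles remain. First, an equilibrium need not solve (1), a difficulty for independent learners that goes back to Claus and Boutilier (1998). Under the usual conditions on stepsizes and noise, *every* strict equilibrium attracts exponential weights with bandit feedback (Giannou et al., 2021). Rules that select the best equilibrium exist, but they were designed for that purpose (Section 4.3). To our knowledge, it was open whether exponential weights with unbiased updates can do so.

Second, convergence can be slow. Known rates for unregularized NPG depend on how small the probabilities of good actions become along the way (Zhang et al., 2022). Follow-the-regularized-leader with exact gradients can need exponentially many steps (Anagnostides et al., 2026).

Our tool comes from Chung et al. (2020), who studied baselines for a single agent. They found that two baselines with equal variance can behave differently. A low baseline is *committal*: it reinforces whichever action was sampled, and that action may be repeated forever. A high baseline is *non-committal*: it moves probability away from the sampled action. We use this distinction to select among equilibria.

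#### Contributions

We show that **a large non-committal baseline acts as a temperature**. With stepsize $\alpha$ and baseline $b$, the joint policy approximately follows the density proportional to $e^{\Phi/\tau}$, where $\tau=\alpha b^2/2$. Consequently, **independent EXP3 finds a global maximizer of every finite potential game**. It needs no forced exploration, added regularizer, injected noise or communication. The committal baseline of equal variance fails on a $2\times2$ game.

We then show that **selection is compatible with near-optimal regret**, because the large baseline is needed only during a short warm-up. With a different tuning, **the same algorithm reaches approximate Nash equilibria in polynomial time**. Finally, we extend the selection results to multi-step games with partial observations.

## 2 Baselines, temperature & equilibrium selection

Each player holds a policy $\pi_{i,t}=\mathrm{softmax}(\theta_{i,t})$, draws $A_{i,t}\sim\pi_{i,t}$ independently of the others, and updates
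$$\theta_{i,t+1}=\theta_{i,t}+\alpha\,\frac{r_{i,t}-b}{\pi_{i,t}(A_{i,t})}\,e_{A_{i,t}},\qquad t=0,1,\dots\tag{2}$$
Here $e_a$ is a standard basis vector. The expected increment is $\alpha\,u_i(\cdot,\pi_{-i,t})-\alpha b\mathbf 1$. Adding a multiple of $\mathbf 1$ does not change a softmax, so every baseline gives an unbiased natural gradient step. The choice $b=1$ is the usual loss-based EXP3.

We write
$$d=\sum_iK_i,\qquad N=\prod_iK_i,\qquad\beta=\alpha b,\qquad\tau=\alpha b^2/2.$$
The players know a number $D\in[1,n]$ with $\max\Phi-\min\Phi\le D$. One can always take $D=n$, and $D=1$ in a team. We measure selection by
$$\mathrm{Miss}(T)=\frac1T\sum_{t<T}\mathbb P\big(A_t\notin\arg\max\Phi\big).$$

### 2.1 The interior of the simplex

Let $F_i=\mathrm{diag}(\pi_i)-\pi_i\pi_i^\top$ be the Fisher matrix. Suppose that $|b|$ is large and that all probabilities are much larger than $|\beta|$. A Taylor expansion, made precise in Lemma 1, gives
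$$\mathbb E[\Delta\pi_i]\approx\alpha F_i\nabla_i\Phi+\alpha\tau(\mathbf 1-K_i\pi_i),\qquad \mathrm{Cov}(\Delta\pi_i)\approx2\alpha\tau F_i.$$
These are the coefficients of a Wright–Fisher diffusion with selection and mutation (Ethier and Kurtz, 1986). Its stationary law has the form found by Wright (1937):
$$\mu_\tau(d\pi)\propto e^{\Phi(\pi)/\tau}\,\nu(d\pi),$$
where $\nu$ is uniform on $X$. As $\tau\to0$, this law concentrates on the solutions of (1).

### 2.2 Committal and non-committal boundaries

This calculation cannot distinguish $b$ from $-b$. However, it fails once an action has probability $p\lesssim|\beta|$. At low temperature the policy spends long periods near vertices, so we cannot ignore this boundary layer.

Inside the layer, the sign decides what happens. With a committal baseline, $p$ shrinks geometrically while the action is not sampled. These probabilities are summable, so the action may never be sampled again. With a non-committal baseline, $p$ grows geometrically while the action is not sampled, which pushes the policy back to the interior.

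The non-committal case has its own difficulty. If the rare action *is* sampled, its weight is multiplied by about $e^{-\beta/p}$, and recovery can take very long. The main step of our analysis, Lemma 3, shows that the layer nevertheless occupies only a fraction $\tilde O(1/b)$ of a long run.

## 3 Convergence to the best equilibrium with NPG

### 3.1 Non-committal baselines find the global optimum

**Theorem 1.** *Fix a potential game, an initial policy with full support and a smooth function $f$ on $X$. There is a constant $C$ such that, whenever $b\ge2$, $\tau\le1$ and $\beta\le1/(2d)$, the iterates of (2) satisfy, for all $t\ge1$,*
$$\big|\mathbb Ef(\pi_t)-\mu_\tau(f)\big|\le \frac{Ce^{D/(2\tau)}}{\tau^{d+10}}\Big[\exp\big(-\tau e^{-D/\tau}\alpha t\big)+\beta(1+\alpha t)\log^2\frac{16t}\beta\Big].\tag{3}$$
*Moreover, if $\alpha T\ge1$,*
$$\Big|\frac1T\sum_{t<T}\mathbb Ef(\pi_t)-\mu_\tau(f)\Big|\le \frac{Ce^{3D/(2\tau)}}{\tau^{d+11}}\Big[\frac1{\alpha T}+\beta\log^2\frac{16T}\beta\Big].\tag{4}$$

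Complete proofs are in the appendix. The bracket in (4) can be made polynomially small in $T$, so we can afford a temperature of order $1/\log T$.

**Corollary 1.** *Let $\alpha=T^{-1/2}$ and $b=T^{1/4}\sqrt{24D/\log T}$. In every potential game, from every initial policy with full support,*
$$\mathrm{Miss}(T)=O\Big(\frac{\log\log T}{\log T}\Big).$$

The maximizer need not be unique, and the players may start arbitrarily close to a suboptimal strict equilibrium. The hidden constant depends on the game. Some such dependence is unavoidable: if a team is rewarded at a single unknown profile, any algorithm needs order $N$ rounds to find it.

### 3.2 Equal variance can give the opposite outcome

After the irrelevant direction $\mathbf 1$ is projected out, the variance of a player's update is quadratic in $b$. Its minimizer $b^*$ is a weighted average of that player's mean rewards, so $b^*\in[0,1]$. The mirror baseline $2b^*-b$ therefore has exactly the same variance as $b$, and it lies in $[-b,2-b]$.

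Consider two players with two actions each. Both receive $1$ at the profile $(1,1)$, $1/2$ at $(2,2)$, and $0$ otherwise. Each starts with probability $1/20$ on action 1. By Corollary 1, they learn to play $(1,1)$.

**Proposition 1.** *In this game, take $\alpha$ and $b$ from Corollary 1 with $D=1$. Suppose that at each round, each player instead uses a baseline in $[-b,2-b]$, fixed before the actions are drawn. For all large $T$, with probability at least $2/5$, the profile $(1,1)$ is never played after round $100\sqrt T\log T$.*

Thus $\mathrm{Miss}(T)\to0$ for one baseline and $\liminf\mathrm{Miss}(T)\ge2/5$ for its mirror image. At every policy, the two updates have the same mean and the same variance.

## 4 Regret and speed

### 4.1 Selection with near-optimal regret

For a player facing arbitrary, possibly adaptive, reward vectors $r_t\in[0,1]^{K_i}$, the regret is $\max_a\mathbb E\sum_{t<T}(r_t(a)-r_t(A_{i,t}))$. The tuning of Corollary 1 guarantees only $O(T/\log T)$. We can do much better by using the large baseline briefly and then returning to ordinary EXP3.

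**Theorem 2.** *Let $W\ge e^{2D}$ and $T\ge W^8$, and set*
$$\alpha=(WT)^{-1/2},\qquad\tau=\frac{2D}{\log W},\qquad S=\lceil W/\alpha\rceil.$$
*Run (2) from the uniform policy, with baseline $\sqrt{2\tau/\alpha}$ for the first $S$ rounds and baseline $1$ afterwards.*

1. *Against arbitrary rewards, player $i$ has regret at most $3K_iW^{3/2}\sqrt T$.*
2. *If all players of a potential game follow this rule, then $\mathrm{Miss}(T)\le CW^{-c}$, where $C,c>0$ depend only on the game.*

A large constant $W$ gives $O(\sqrt T)$ regret and any prescribed accuracy. Taking $W=\log T$ gives regret $O(\sqrt T\log^{3/2}T)$ and $\mathrm{Miss}(T)\to0$, with no knowledge of the game beyond $D$. Taking $W$ to be a small power of $T$ makes $\mathrm{Miss}(T)$ decay polynomially.

### 4.2 Approximate equilibria in polynomial time

Let $\mathrm{Gap}(\pi)=\max_{i,a}\,[u_i(a,\pi_{-i})-u_i(\pi)]$. Anagnostides et al. (2026) construct $K\times K$ potential games in which follow-the-regularized-leader with exact gradients needs $2^{\Omega(K\log K)}$ steps to reach a gap of $1/\mathrm{poly}(K)$. Exact gradients can make an action extremely unlikely before it becomes useful. A non-committal baseline keeps every action within reach most of the time.

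**Theorem 3.** *Run (2) from the uniform policy with $\alpha=T^{-3/5}$ and $b=T^{1/10}$, where $T\ge2$. In every potential game,*
$$\frac1T\sum_{t<T}\mathbb E\,\mathrm{Gap}(\pi_t)\le\mathrm{poly}(d)\,T^{-1/10}\sqrt{\log T},$$
*for a polynomial that does not depend on the game.*

Explicitly regularized methods have better exponents. The point here is that unbiased, unregularized NPG has a polynomial guarantee at all.

### 4.3 Other selection strategies

Log-linear learning selects potential maximizers (Blume, 1993). Its players revise one at a time and know the payoffs of actions they did not play. Marden and Shamma (2012) relax both requirements for deterministic payoffs. Noisy rewards have been handled by estimating payoffs from repeated play (Leslie and Marden, 2011), and stochastic teams by coordinated exploration phases (Yongacoglu et al., 2022). These rules do not come with adversarial regret guarantees.

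Selection by a vanishing diffusion goes back to Foster and Young (1990). The closest algorithm to ours is that of Thathachar and Phansalkar (1995). They add an external random perturbation and a confining term to a team of learning automata, and obtain a Langevin limit. In (2), the players' own sampling supplies the perturbation and the sign of the baseline supplies the confinement.

Finally, optimistic independent learners ignore bad outcomes (Lauer and Riedmiller, 2000), which biases their estimates when rewards are noisy. A high baseline introduces no such bias.

## 5 Extension to multi-step games

Consider a finite episodic game with returns in $[0,1]$. At step $h$, agent $j$ receives an observation $o$ and acts. The observation may be the state, a partial view of it, or the agent's private history. Call each triple $(j,h,o)$ a *decision point* and give it its own softmax.

Assume the expected returns admit a potential over deterministic joint policies. This covers finite-horizon Markov potential games, teams with partial observations, and single-agent partially observed problems.

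Before each episode, draw an action at every decision point. After the episode, update every decision point by (2), using its owner's return as the reward. An episode visits each decision point at most once, so the trajectory has the usual on-policy law.

**Corollary 2.** *Corollary 1 and part 2 of Theorem 2 hold for this algorithm. Here $\mathrm{Miss}(T)$ is the expected fraction of episodes whose drawn joint policy does not maximize the potential.*

*Proof.* Treat the decision points as players. Changing the action at one of them is a unilateral deviation by its owner, so they play a finite potential game. ∎

The extension updates unvisited decision points too. If only visited ones were updated, their temperatures would depend on the visitation probabilities, and our argument would not apply.

## 6 Conclusion

The equilibrium reached by independent EXP3 is not determined by the mean and variance of its updates. A large baseline sets a temperature, and a non-committal sign keeps all actions available long enough for that temperature to select the global optimum. Selection costs an arbitrarily slowly growing factor in regret.

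Our results assume that the players share a horizon, a stepsize and a baseline, and the constants in the selection results are large. We leave open the behaviour of players at different temperatures, and the selection rule in games without a potential.

# Appendix

## Organization of the appendix

Appendix A analyzes one step of the algorithm and bounds the time spent near the boundary. Appendix B proves Theorem 1 and Corollary 1. Appendix C proves Proposition 1, and Appendix D proves Theorems 2 and 3.

**Notation.** We normalize $\min\Phi=0$. Derivatives are taken along the affine hull of $X$, and $\|f\|_{C^j}$ is the largest supremum norm of the derivatives of order at most $j$. We write $\Delta$ for a one-step increment and $\mathbb E_t$ for expectation given the past. Define
$$\Gamma(f,g)=\sum_i\nabla_if^\top F_i\nabla_ig,\qquad L_0f=\sum_i\Big[\mathrm{tr}(F_i\nabla^2_{ii}f)+(\mathbf 1-K_i\pi_i)^\top\nabla_if\Big],$$
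$$Lf=\tau L_0f+\Gamma(\Phi,f),\qquad\Omega(\pi)=\sum_{i,a}\min\{1,\beta/\pi_i(a)\}.$$

In Appendices A and D.2, $C$ and $O(\cdot)$ hide a fixed polynomial in $d$ and $\max_{i,a}\log(1/\pi_{i,0}(a))$. Elsewhere they may depend on the game, the initial policy and the test function. They never depend on $\alpha,b,t,T$ or $W$.

## A Non-committal dynamics

### A.1 One step

Fix a player and drop its index. Let $b\ge1$, let $A$ be the sampled action, and put
$$q=\pi(A),\qquad w=\alpha(b-r)\in[\beta-\alpha,\beta],\qquad m=q(1-e^{-w/q}).$$
Then $m\ge0$ and $w-w^2/(2q)\le m\le w$. The update removes mass $m$ from $A$ and renormalizes, so
$$\Delta\pi=h\,(\pi-e_A),\qquad h=\frac m{1-m}.\tag{5}$$

**Lemma 1.** *If $b\ge1$ and $\beta\le1/2$, then*
$$|\mathbb E_t\Delta f-\alpha Lf|\le C\|f\|_{C^3}(\alpha\beta+\beta^2\Omega).$$
*In particular,*
$$\mathbb E_t\Delta f=\alpha\Gamma(\Phi,f)+O(\|f\|_{C^3}\beta^2).\tag{6}$$

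*Proof.* Let $\omega=\min\{1,\beta/q\}\ge\beta$. For $z\ge0$,
$$1-e^{-z}=z+O(z\min\{1,z\})=z-z^2/2+O(z^2\min\{1,z\}).$$
Apply this with $z=w/q$. Since $h=m+m^2+O(\beta^3)$ and $w^2=\beta^2+O(\alpha\beta)$, we obtain
$$h=\beta+O(\alpha+\beta\omega),\qquad h=w+\beta^2-\frac{\beta^2}{2q}+O\Big(\frac{\alpha\beta+\beta^2\omega}q\Big).$$

Write $\mathcal E=\alpha\beta+\beta^2\Omega$. We have $\mathbb E_t[w\mid A=a]=\beta-\alpha u_i(a,\pi_{-i})$ and $\sum_a\pi(a)(\pi-e_a)=0$. The second expansion of $h$ therefore gives
$$\mathbb E_t\Delta\pi_i=\alpha F_i\,u_i(\cdot,\pi_{-i})+\tfrac{\beta^2}2(\mathbf 1-K_i\pi_i)+O(\mathcal E).$$
By the potential property, $F_i\,u_i(\cdot,\pi_{-i})=F_i\nabla_i\Phi$.

The first expansion gives $h_ih_j=\beta^2+O(\mathcal E)$. The actions are drawn independently, so
$$\mathbb E_t[\Delta\pi_i\Delta\pi_j^\top]=\beta^2F_i\,\mathbb 1\{i=j\}+O(\mathcal E).$$
Finally, $\|\Delta\pi_i\|_1\le4\beta$ and $\beta^3\le\mathcal E$. Taylor's formula and $\beta^2=2\alpha\tau$ prove the first claim. The second follows from $\alpha\le\beta$ and $\Omega\le d$. ∎

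Now fix an action $a$ of player $i$, and write
$$p=\pi_i(a),\qquad x=\log(1/p),\qquad G=u_i(a,\pi_{-i})-u_i(\pi).$$

**Lemma 2.** *If $b\ge1$, then $\mathbb E_t\Delta x\le-\alpha G+K_i\beta^2/2$. This also holds against arbitrary rewards, with $G$ the conditional expected advantage of $a$. If moreover $\beta\le1/2$, then $\mathbb E_t|\Delta x|\le3\beta$.*

*Proof.* We have
$$\Delta x=\frac wp\,\mathbb 1\{A=a\}+\log(1-m).\tag{7}$$
The first term has mean $\beta-\alpha u_i(a,\pi_{-i})$. For the second, $\log(1-m)\le-m$ and
$$\mathbb E_tm\ge\beta-\alpha u_i(\pi)-K_i\beta^2/2.\tag{8}$$
These steps use only the conditional mean rewards. The last claim follows from $|\log(1-m)|\le2m\le2\beta$. ∎

### A.2 Time spent near the boundary

**Lemma 3.** *Let $b\ge2$, $\tau\le1$ and $\beta\le1/(2d)$. For $t\ge1$, put $\zeta=\beta/(16t)$ and $\Lambda=\log(1/\zeta)$. Then*
$$\sum_{s<t}\mathbb P(p_s<\zeta)\le\frac{C(1+\alpha t)}\beta,\qquad\sum_{s<t}\mathbb E\,\Omega(\pi_s)\le\frac{C\Lambda^2(1+\alpha t)}\beta.$$

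*Proof.* The assumptions give $w\ge\beta/2$. They also give $\mathbb E_s\Delta x\le C\alpha$ by Lemma 2, and $\mathbb E_sm\ge\beta/4$ by (8).

*The region $p<\zeta$.* Let $V=\min\{x,t\}$. If $x>t$, then $\Delta V\le0$. If $x\le t$, then $\Delta V\le\Delta x$, so $\mathbb E_s\Delta V\le C\alpha$.

When $x\le t$, we also have $\Delta V\le-m+(t+1)\mathbb 1\{A=a\}$. For $A\ne a$ this follows from (7), and for $A=a$ from $\Delta V\le t$. Hence, if $x\le t$ and $p<\zeta$,
$$\mathbb E_s\Delta V\le-\beta/4+2t\zeta=-\beta/8.$$
Summing over $s$ and using $V\ge0$ yields
$$\frac\beta8\sum_{s<t}\mathbb P(p_s<\zeta,\ x_s\le t)\le x_0+C\alpha t.$$
Markov's inequality gives $\mathbb P(x_s>t)\le(x_0+C\alpha t)/t$ for each $s<t$. Together these prove the first claim.

*The region $\zeta\le p\le1/4$.* Let $y=e^{-x/\Lambda}\in[0,1]$, so that $y\ge1/e$ whenever $p\ge\zeta$. With $\varphi(z)=e^{-z}-1+z\ge0$,
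$$\Delta y=y\,\big[-\Delta x/\Lambda+\varphi(\Delta x/\Lambda)\big].\tag{9}$$
If $p\le1/4$ and $A=a$, then $\Delta x\ge w/p-2w\ge\beta/(4p)$. The event $A=a$ has probability $p$, and $\varphi(z)\ge\min\{z,z^2\}/3$ for $z\ge0$. Therefore, at every policy,
$$\mathbb E_s\Delta y\ge-C\alpha+\frac{\beta}{48e\Lambda^2}\min\{1,\beta/p\}\,\mathbb 1\{\zeta\le p\le1/4\}.$$
Summing over $s$ bounds this region's contribution to $\sum_s\mathbb E\min\{1,\beta/p_s\}$ by $C\Lambda^2(1+\alpha t)/\beta$.

*The region $p>1/4$.* Here $\beta/p\le4\beta\le8\alpha/\beta$.

Adding the three regions and summing over actions proves the second claim. ∎

The errors in Lemma 1 therefore accumulate to at most
$$\sum_{s<t}\mathbb E[\alpha\beta+\beta^2\Omega(\pi_s)]\le C\beta(1+\alpha t)\log^2\frac{16t}\beta.\tag{10}$$

## B Convergence to the Gibbs law

### B.1 The limiting diffusion

Use the coordinates obtained by dropping one action per player, and let $F$ be the block-diagonal matrix formed by the $F_i$ in these coordinates. Direct differentiation gives
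$$L_0f=\mathrm{div}(F\nabla f),\qquad Lf=\tau e^{-\Phi/\tau}\mathrm{div}(e^{\Phi/\tau}F\nabla f).$$
The field $F\nabla f$ is tangent to every face of $X$, so integration by parts has no boundary term. For smooth $f$ and $g$,
$$\int fL_0g\,d\nu=-\int\Gamma(f,g)\,d\nu,\qquad\int fLg\,d\mu_\tau=-\tau\int\Gamma(f,g)\,d\mu_\tau.$$

Let $E_k$ be the space of polynomials of degree at most $k$ that are orthogonal in $L^2(\nu)$ to all polynomials of lower degree. Let $P_k$ be the orthogonal projection on $E_k$.

Take a monomial of degree $k_i$ in the variables of each player $i$. The operator $L_0$ multiplies it by $-\sum_ik_i(k_i+K_i-1)$ and adds terms of lower degree. Being symmetric, $L_0$ preserves each $E_k$. For $k\ge1$, the eigenvalues of $-L_0$ on $E_k$ thus lie in
$$\big[\max\{1,k^2/n\},\ k(k+d)\big].\tag{11}$$

In particular, $\mathrm{Var}_\nu f\le\int\Gamma(f,f)\,d\nu$. The density $d\mu_\tau/d\nu$ varies by a factor of at most $e^{D/\tau}$. As in Holley and Stroock (1987), it follows that
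$$\mathrm{Var}_{\mu_\tau}f\le\max\frac{d\mu_\tau}{d\nu}\cdot\mathrm{Var}_\nu f\le e^{D/\tau}\int\Gamma(f,f)\,d\mu_\tau.$$
From now on, $L$ denotes the Friedrichs extension from $C^\infty(X)$. It is self-adjoint on $L^2(\mu_\tau)$, and on functions of mean zero,
$$-L\ge\lambda:=\tau e^{-D/\tau}.$$

**Lemma 4.** *Let $\tau\le1$, and let $v$ lie in the domain of every power of $L$. Then $v\in C^\infty(X)$ and*
$$\|v\|_{C^4}\le CM\max_{j\le d+10}\|L^jv\|_{L^2(\mu_\tau)},\qquad M:=\tau^{-d-10}e^{D/(2\tau)}.$$

*Proof.* Unmarked norms and inner products are those of $L^2(\nu)$. For a polynomial $\psi$, apply self-adjointness to $v$ and the smooth function $\psi e^{-\Phi/\tau}$. This gives
$$\langle Lv,\psi\rangle=\langle v,\tau L_0\psi-B\psi\rangle,\qquad B\psi:=\mathrm{div}(\psi F\nabla\Phi)=\Gamma(\Phi,\psi)+\psi L_0\Phi.\tag{12}$$

Both $B$ and its adjoint $-\Gamma(\Phi,\cdot)$ raise degrees by at most $n$. Hence $B$ maps $E_k$ into $\bigoplus_{|l-k|\le n}E_l$. By Cauchy–Schwarz for $\Gamma$ and (11), $\|B\psi\|\le Ck\|\psi\|$ for $\psi\in E_k$ and $k\ge1$. Taking $\psi=P_kv$ in (12) yields
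$$\frac{\tau k^2}n\|P_kv\|\le\|P_kLv\|+Ck\sum_{|l-k|\le n}\|P_lv\|.$$

Define $|v|_j=\sup_k(1+k)^j\|P_kv\|$. The last inequality implies $|v|_{j+1}\le C_j\tau^{-1}(|Lv|_j+|v|_j)$. By induction,
$$|v|_j\le C_j\tau^{-j}\max_{l\le j}\|L^lv\|.\tag{13}$$

We now use Markov's inequality for convex bodies (Wilhelmsen, 1974): a polynomial $\psi$ of degree $k$ satisfies $\|\nabla\psi\|_\infty\le Ck^2\|\psi\|_\infty$ on $X$, with $C$ depending only on $X$. It shows that $|\psi|\ge\|\psi\|_\infty/2$ on a copy of $X$ shrunk by a factor of order $k^{-2}$ towards a maximizer of $|\psi|$. Hence
$$\|\psi\|_\infty\le C(1+k)^d\|\psi\|,\qquad\|\psi\|_{C^j}\le C_j(1+k)^{d+2j}\|\psi\|.$$

By (13), the series $\sum_kP_kv$ converges in every $C^j$, and $\|v\|_{C^4}\le C|v|_{d+10}$. We conclude using (13) and $\|\cdot\|\le e^{D/(2\tau)}\|\cdot\|_{L^2(\mu_\tau)}$. ∎

### B.2 Proof of Theorem 1

We use the telescoping argument of Talay and Tubaro (1990) and the Poisson equation argument of Mattingly et al. (2010).

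Let $v_0=f-\mu_\tau(f)$ and $v_s=e^{sL}v_0$. Each $L^jv_0$ has mean zero and is bounded uniformly in $\tau\le1$. Thus $\|L^jv_s\|_{L^2(\mu_\tau)}\le C_je^{-\lambda s}$, and Lemma 4 gives
$$\|v_s\|_{C^4}\le CMe^{-\lambda s}.$$
In particular,
$$\|v_{s+\alpha}-v_s-\alpha Lv_s\|_\infty=\Big\|\int_0^\alpha(\alpha-z)L^2v_{s+z}\,dz\Big\|_\infty\le CM\alpha^2.$$

Now write
$$\mathbb Ev_0(\pi_t)=v_{\alpha t}(\pi_0)+\sum_{j<t}\mathbb E\big[v_{\alpha(t-j-1)}(\pi_{j+1})-v_{\alpha(t-j)}(\pi_j)\big].$$
The first term is at most $CMe^{-\lambda\alpha t}$ in absolute value. By Lemma 1, the preceding bound and $\alpha\le\beta$, the $j$-th summand is at most $CM\,\mathbb E[\alpha\beta+\beta^2\Omega(\pi_j)]$ in absolute value. Inequality (10) gives (3).

For (4), let $\bar v=(-L)^{-1}v_0$. Lemma 4 gives $\|\bar v\|_{C^4}\le CM/\lambda$. Summing Lemma 1 for $\bar v$ and using (10),
$$\alpha\Big|\sum_{t<T}\mathbb Ev_0(\pi_t)\Big|\le\frac{CM}\lambda\Big[1+\beta(1+\alpha T)\log^2\frac{16T}\beta\Big].$$
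Dividing by $\alpha T\ge1$ finishes the proof. ∎

### B.3 Proof of Corollary 1

Assume $\Phi$ is not constant, since otherwise $\mathrm{Miss}(T)=0$. Let $g=\max\Phi-\Phi$, and let $\gamma$ be the smallest positive value of $g$ on pure profiles. Then
$$\mathbb P(A_t\notin\arg\max\Phi)\le\mathbb Eg(\pi_t)/\gamma.\tag{14}$$

Let $\pi^*$ be a pure maximizer. The set $(1-\tau)\pi^*+\tau X$ has $\nu$-measure at least $\tau^d$, and $g\le nD\tau$ on it. Therefore, for every $\eta>0$,
$$\mu_\tau(g\ge\eta)\le e^{nD}\tau^{-d}e^{-\eta/\tau}.\tag{15}$$
Taking $\eta=(d+1)\tau\log(1/\tau)$ gives $\mu_\tau(g)=O(\tau\log(1/\tau))$ as $\tau\to0$.

The stated tuning has $\tau=12D/\log T$, so $e^{3D/(2\tau)}=T^{1/8}$. For large $T$, the hypotheses of Theorem 1 hold and $\beta\le T^{-1/4}$. The right side of (4), for $f=g$, is then $T^{-1/8}$ times a power of $\log T$. We conclude by (14). ∎

## C Convergence issues with committal baselines

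*Proof of Proposition 1.* Let $p_i=\pi_i(1)$, and keep $\beta=\alpha b$ and $\tau=12/\log T$. A sampled action of probability $q$ now has its score *increased* by $w/q$, where $w$ is $\alpha$ times the reward minus the baseline. For large $T$, we have $w\in[\beta/2,2\beta]$.

Let $\sigma$ be the first time that some $p_i$ leaves $[\beta/16,1/4]$, and let $t_0=\lfloor100\sqrt T\log T\rfloor$. Before $\sigma$, the mean reward of action 2 for player $i$ exceeds that of action 1 by
$$\delta_i=(1-p_{-i})/2-p_{-i}\ge1/8.$$

*The exit is early.* Before $\sigma$, the log-odds $\theta_1(2)-\theta_1(1)$ has drift $\alpha\delta_1\ge\alpha/8$. It starts positive, and up to time $\sigma$ it is at most $\log(16/\beta)+1\le\log T$. Optional stopping gives $\mathbb E\sigma\le8\sqrt T\log T$, so $\mathbb P(\sigma>t_0)\le0.08$.

*The exit is unlikely to be upward.* Before $\sigma$ we have $w/q\le32$. With $m=q(e^{w/q}-1)$, the update is
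$$\Delta\pi=\frac m{1+m}(e_A-\pi),\qquad\frac m{1+m}=w+O(\beta^2/q)=O(\beta).$$
Consequently,
$$\mathbb E_t\Delta p_i=-\alpha p_i(1-p_i)\delta_i+O(\beta^2),\qquad\mathbb E_t(\Delta p_i)^2=O(\beta^2p_i).$$
It follows that
$$\mathbb E_t\Delta(p_i^2)\le-\tfrac3{16}\alpha p_i^2+C\alpha\tau p_i\le C\alpha\tau^2.$$
Apply Markov's inequality to $p_1^2+p_2^2$ at time $\min\{\sigma,t_0\}$. The probability that some $p_i$ exceeds $1/4$ at that time is at most
$$16\,(2/400+C\alpha\tau^2t_0)=0.08+O(1/\log T).$$
So for large $T$, with probability at least $4/5$, we have $\sigma\le t_0$ and some player has $p_i<\beta/16$ at time $\sigma$.

*That player commits.* This last step is the argument of Chung et al. (2020). Each time the player draws action 2, its odds of action 1 are multiplied by at most $e^{-\beta/2}$, whatever the other player does. The conditional probability that it ever draws action 1 again is at most
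$$\sum_{j\ge0}\frac\beta8e^{-j\beta/2}\le\frac12.$$
The event in the statement therefore has probability at least $\frac45\cdot\frac12$. ∎

## D Regret and speed

### D.1 Proof of Theorem 2

*Regret.* Both baselines are at least 1. Sum Lemma 2 over the rounds, using $x_0=\log K_i$ and $x_T\ge0$. The regret is at most
$$\frac{\log K_i}\alpha+K_i\tau S+\frac{K_i\alpha T}2\le3K_iW^{3/2}\sqrt T.$$

For part 2, we may assume that $\Phi$ is not constant. We may also assume that $W$ exceeds any given constant depending on the game, since otherwise the claim holds by enlarging $C$. The hypotheses of Theorem 1 then hold during the warm-up. Take $g$ and $\gamma$ from B.3, and let $\eta=\gamma(2N)^{-n}$.

*A gradient inequality near the maximizers.* We claim that
$$g(\pi)\le\eta\quad\Longrightarrow\quad\Gamma(\Phi,\Phi)(\pi)\ge\frac{g(\pi)^2}{2N}.\tag{16}$$
Suppose $0<g(\pi)\le\eta$. Some pure profile $a$ has $\pi(a)g(a)\ge g(\pi)/N$. Then $g(a)\ge\gamma$, so $\pi(a)\le g(\pi)/\gamma\le(2N)^{-n}$. Some player $i$ therefore has $p=\pi_i(a_i)\le1/(2N)$, and
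$$g(a_i,\pi_{-i})-g(\pi)\ge\frac{g(\pi)}{Np}-g(\pi)\ge\frac{g(\pi)}{2Np}.$$
Since $\Gamma(\Phi,\Phi)=\sum_j\mathrm{Var}_{\pi_j}\,g(\cdot,\pi_{-j})$, we get $\Gamma(\Phi,\Phi)\ge g(\pi)^2/(4N^2p)$. This proves (16).

*The warm-up.* Let $\chi$ be a smooth nondecreasing function equal to $0$ below $\eta/2$ and to $1$ above $\eta$. Apply (3) to $f=\chi(g)$ at time $S$. We have $e^{D/\tau}=\sqrt W$, $W\le\alpha S\le2W$ and $\beta\le\sqrt2\,(WT)^{-1/4}$. Together with (15), this gives
$$\mathbb Ef(\pi_S)\le C\tau^{-d}W^{-\eta/(4D)}+C\tau^{-d-10}\Big[W^{1/4}e^{-\tau\sqrt W}+WT^{-1/4}\log^2T\Big].$$
Because $T\ge W^8$ and $1/\tau\le\log W$, the right side is at most $CW^{-c}$ for some $c\in(0,1/2]$.

*After the warm-up.* The baseline is now 1, so the error in (6) is $O(\alpha^2)$. Moreover,
$$\Gamma(\Phi,f)=-\chi'(g)\,\Gamma(\Phi,\Phi)\le0.$$
Apply (6) to $f$ and to $\Phi$, and use $\alpha^2T=1/W$. We obtain
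$$\max_{S\le t\le T}\mathbb Ef(\pi_t)\le CW^{-c},\qquad\alpha\sum_{S\le t<T}\mathbb E\,\Gamma(\Phi,\Phi)(\pi_t)\le C.$$

By (16), $g\le Df+\sqrt{2N\,\Gamma(\Phi,\Phi)}$ everywhere. Jensen's inequality gives
$$\frac1T\sum_{t<T}\mathbb Eg(\pi_t)\le\frac{DS}T+CW^{-c}+\frac C{\sqrt{\alpha T}}\le CW^{-c}.$$
We conclude by (14). ∎

### D.2 Proof of Theorem 3

Here $\beta=T^{-1/2}$ and $\alpha T=T^{2/5}$. We may assume $T\ge\max\{2^{10},4d^2\}$, since otherwise the bound is trivial. Lemmas 1–3 then apply. Summing (6) for $f=\Phi$ gives
$$\frac1T\sum_{t<T}\mathbb E\,\Gamma(\Phi,\Phi)(\pi_t)\le CT^{-2/5}.\tag{17}$$

This bound says little about actions of small probability, so we use Lemma 3 to control them. Fix a player and an action. Take $p$ and $G$ from Lemma 2, and take $\zeta$, $\Lambda$ and $y=p^{1/\Lambda}$ from Lemma 3 with horizon $T$. By (9) and Lemma 2,
$$\mathbb E_t\Delta y\ge\frac{\alpha yG}\Lambda-C\beta^2,\qquad\mathbb E_t|\Delta y|\le\mathbb E_t|\Delta x|\le3\beta.$$

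Let $G_+=\max\{G,0\}$. By convexity, $\Delta G_+\ge\mathbb 1\{G>0\}\Delta G$. Applying (6) to the polynomial $G$, together with Cauchy–Schwarz for $\Gamma$ and (5), gives
$$\mathbb E_t\Delta G_+\ge-C\alpha\sqrt{\Gamma(\Phi,\Phi)}-C\beta^2,\qquad|\Delta G_+|\le C\beta.$$

Since $\Delta(yG_+)=G_+\Delta y+y\,\Delta G_++\Delta y\,\Delta G_+$, these estimates combine to
$$\mathbb E_t\Delta(yG_+)\ge\frac\alpha\Lambda\,yG_+^2-C\alpha\sqrt{\Gamma(\Phi,\Phi)}-C\beta^2.$$
Sum over $t$, and use $yG_+\in[0,1]$, Jensen's inequality and (17):
$$\frac1T\sum_{t<T}\mathbb E\big[y_t\,G_+(\pi_t)^2\big]\le CT^{-1/5}\log T.$$

Finally, $G_+\le\sqrt{e\,yG_+^2}+\mathbb 1\{p<\zeta\}$. By Lemma 3, the time average of $\mathbb P(p_t<\zeta)$ is at most $C(1+\alpha T)/(\beta T)\le CT^{-1/10}$. Hence
$$\frac1T\sum_{t<T}\mathbb E\,G_+(\pi_t)\le CT^{-1/10}\sqrt{\log T}.$$
Summing over the $d$ pairs of a player and an action proves the theorem. ∎
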